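# A chaotic tragedy of the commons in a network with two communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Environmental feedback can drive a well-mixed population into an oscillating tragedy of the commons, in which collapse and recovery alternate in a fixed order. We prove that two communities suffice to make this tragedy chaotic. We use the model of Betz, Fu, and Masuda, in which environments belong to edges, cooperation dominates in a depleted environment, and defection dominates in a replete one. Our only further assumption on the payoffs is that, in at least one of these two environments, the advantage of cooperating increases with the fraction of cooperators. For every such game, there is an open set of interaction and recovery rates for which a positive-measure set of trajectories approaches a heteroclinic network along itineraries of positive entropy per cycle. This class contains every game with an oscillating tragedy, as well as games whose well-mixed equilibrium is stable. We determine exactly which games admit a chaotic tragedy at arbitrarily weak coupling. In a limit of large amplitude and extreme recovery rates, we also show that the numbers of cycles between simultaneous outbreaks of one action in both communities become independent, with an explicit distribution.

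**keywords**: evolutionary game theory, feedback-evolving games, heteroclinic networks, robust chaos

## 1 Introduction

In an eco-evolutionary game, the actions of the players change an environment, and the environment changes the payoffs [1, 2]. The well-mixed model of Weitz et al. [1] is two-dimensional. Its trajectories converge to an equilibrium, lie on closed orbits, or approach a heteroclinic cycle [1, 3]. The last outcome is called the oscillating tragedy of the commons. In all three cases, the order of future events is predictable.

Population structure enlarges the state space. Early studies coupled two subpopulations through a single environment [4, 5]. Betz, Fu, and Masuda [6] instead gave each type of edge in a two-community network its own environment. They determined the equilibria of a symmetric reduction and suggested that convergence is the typical outcome. However, their simulations of the full five-dimensional model also showed apparently aperiodic oscillations, and they proposed the oscillatory regimes for further study. Their later work treats larger networks with binary environments by approximation and simulation [7].

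Two questions remain. First, can two communities generate chaos? Replicator dynamics can be very complicated when one is free to design the payoff matrix [8, 9]. Here, the two-strategy game is given, and only the interaction and recovery rates can be chosen. Second, if a game is stable in a well-mixed population, can it collapse repeatedly when the population is divided?

In the present study, we answer both questions affirmatively. We prove that a chaotic tragedy occurs for every game of the model in which the advantage of cooperating increases with the fraction of cooperators in at least one extreme environment. It occurs for an open set of parameters, with unequal recovery rates that are both large or both small, and for a positive-measure set of initial conditions. The result covers the stable payoff matrices used as the numerical example in [6].

The mechanism is as follows. Each community undergoes brief outbreaks of one action. Their interaction slowly moves the two outbreaks together. When the outbreaks overlap, they are thrown apart by an amount that depends very sensitively on the length of the overlap, and the slow approach starts again. The closest precedent known to us is due to Chawanya [10]. He found irregular itineraries near a heteroclinic network of a replicator equation, using an asymptotic return map and simulations.

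Section 2 describes the model, and Section 3 states the main theorems. Section 4 analyzes a piecewise linear limit of the dynamics. Section 5 transfers the analysis to the five-dimensional system and gives the distribution of waiting times. Section 6 discusses the results. Longer derivations are in the appendices.

## 2 Model

We consider two infinite communities of equal size. Players interact within their community at rate $1-\delta$ and across communities at rate $\delta\in(0,1)$. In environmental state $n\in[0,1]$, the payoff matrix is

$$(1-n)\begin{pmatrix}R_0&S_0\\T_0&P_0\end{pmatrix}+n\begin{pmatrix}R_1&S_1\\T_1&P_1\end{pmatrix}.$$

As in [6], we assume throughout that

$$a=R_0-T_0>0,\quad b=S_0-P_0>0,\quad c=T_1-R_1>0,\quad d=P_1-S_1>0. \tag{1}$$

The advantage of cooperating against a population with a fraction $x$ of cooperators is

$$\pi(x,n)=(1-n)[ax+b(1-x)]-n[cx+d(1-x)]. \tag{2}$$

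Let $x_i$ be the fraction of cooperators in community $i$, and put $x_{12}=(x_1+x_2)/2$. Let $n_1$ and $n_2$ be the environments within the communities and $n_{12}$ the environment between them. The dynamics are

$$\dot x_i=x_i(1-x_i)\left[(1-\delta)\pi(x_i,n_i)+\delta\pi(x_j,n_{12})\right],\qquad \{i,j\}=\{1,2\}, \tag{3}$$

$$\dot n_e=r_e\,n_e(1-n_e)\left[\theta_ex_e-(1-x_e)\right],\qquad e\in\{1,2,12\}. \tag{4}$$

We call $\theta_e>0$ the recovery rates and $r_e>0$ the speeds. With $r_e=1$, this is the model defined by Eqs. (3)–(10) of [6]. (The expanded Eqs. (11) and (12) in its arXiv version omit a term proportional to $n_ix_i$.) An isolated community has a stable interior equilibrium if $ad<bc$ and an oscillating tragedy if $ad>bc$ [1].

Replacing every $x_i$ by $1-x_i$ and every $n_e$ by $1-n_e$ gives the same model with

$$(a,b,c,d,\theta_e,r_e)\mapsto(d,c,b,a,1/\theta_e,r_e\theta_e). \tag{5}$$

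In the proofs, we rescale time by $1-\delta$ and absorb this factor into the speeds. We put $k=\delta/(1-\delta)$, $u_i=\log[x_i/(1-x_i)]$, and $v_e=r_e^{-1}\log[n_e/(1-n_e)]$. Then

$$\dot u_i=\pi(x_i,n_i)+k\pi(x_j,n_{12}),\qquad \dot v_e=(1+\theta_e)x_e-1. \tag{6}$$

## 3 Conditions for a chaotic tragedy

Fix one of the two actions, and let $z_i$ be its frequency in community $i$. An *outbreak* in community $i$ is a maximal time interval on which $z_i>1/2$. Let $t_1<t_2<\cdots$ be the positive times at which outbreaks begin in community 1. We call $[t_m,t_{m+1}]$ the $m$th *cycle*.

**Definition.** The model has a *chaotic tragedy* if, for one choice of action, there are an open set $U\subset(0,1)^5$, a subset $E\subset U$ of positive Lebesgue measure, and constants $\Lambda_0>1$, $h>0$, and $C$ with the following properties.

1. Every trajectory starting in $U$ converges to a heteroclinic network and has infinitely many cycles. The $m$th cycle lasts at least $\Lambda_0^m$. During it, each of $x_1,x_2,n_1,n_2$ comes within $\exp(-\Lambda_0^m)$ of both $0$ and $1$.
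2. Every trajectory starting in $E$ has an *itinerary* $\sigma_1,\sigma_2,\ldots\in\{0,1\}$ such that
$$\max_{t_m\le t\le t_{m+1}}\min\{z_1(t),z_2(t)\}-\sigma_m\to0\qquad(m\to\infty).$$
3. For every binary word of length $m$, the points of $E$ whose itinerary begins with that word have measure at most $Ce^{-hm}$.

Thus $\sigma_m=1$ records that the action takes over both communities simultaneously.

**Theorem 1.** *Suppose that $a>b$ or $d>c$. There is a nonempty open interval $I\subset(0,1)$, depending only on the payoffs, with the following property. For every $\delta\in I$ and $\theta_{12}>0$, there is a nonempty open set of $(\theta_1,\theta_2)$ for which the model has a chaotic tragedy at all speeds. The chaotic tragedy persists under small changes of all parameters, including the payoffs. If $ad\ge bc$, the left endpoint of $I$ is $0$.*

For example, if $a>b$ and $c>d$, the proof gives $I$ explicitly as

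$$\max\left\{0,\frac{bc-ad}{c(a-b+c-d)}\right\}<\frac{\delta}{1-\delta}<\frac bc. \tag{7}$$

The numerical example of [6] has $(a,b,c,d)=(2,1,5,2)$, so an isolated community is stable. Nevertheless, suitable recovery rates produce a chaotic tragedy for every $\delta\in(1/21,1/6)$.

Property 3 makes individual trajectories unpredictable in the following sense.

**Corollary.** *In a chaotic tragedy, the itinerary of almost every point of $E$ contains at least $e^{hl}$ different blocks of length $l$, for every $l$. Moreover, there is $p>0$ such that any given rule forecasting $\sigma_m$ from $\sigma_1,\ldots,\sigma_{m-1}$ errs with lower frequency at least $p$, for almost every point of $E$.*

*Proof.* Fix a set of $N<e^{hl}$ words of length $l$. The itineraries that are concatenations of these words have measure at most $C(Ne^{-hl})^j$ for every $j$, and hence measure zero. There are countably many such sets of words, which proves the first claim.

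Choose $p<1/2$ with $H=-p\log p-(1-p)\log(1-p)<h$. Given the rule, a word is determined by the positions of its errors. Therefore, at most $e^{Hm}$ words of length $m$ have at most $pm$ errors. Property 3 and the Borel–Cantelli lemma give the second claim. ∎

At weak coupling, Theorem 1 has a converse, which we prove in Appendix E.

**Theorem 2.** *Suppose that $ad<bc$, or that $a=b$ and $c=d$. There is $\delta_0>0$, depending only on the payoffs, such that for $\delta<\delta_0$ and all recovery rates and speeds, every interior trajectory keeps $x_1,x_2,n_1,n_2$ bounded away from $0$ and $1$ for $t\ge 0$.*

If $ad\ge bc$ and $(a,c)\ne(b,d)$, then $a>b$ or $d>c$. Consequently, *a game admits a chaotic tragedy at arbitrarily weak coupling if and only if $ad\ge bc$ and $(a,c)\ne(b,d)$.*

## 4 Piecewise linear system

### 4.1 Outbreaks

We obtain the *limit system* from Eq. (6) by setting $x_i=1$ for $u_i>0$ and $x_i=0$ for $u_i<0$, and likewise for $n_e$. We use it only where $v_{12}<0$. Put

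$$\hat a=a+kb,\quad \hat b=b+kb,\quad \hat c=c-kb,\quad \hat d=d-kb,\quad \kappa=k(b-a).$$

The velocities are as follows.

| $(x_i,n_i)$ | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(0,1)$ |
|---|---|---|---|---|
| $\dot u_i$ | $\hat b-\kappa x_j$ | $\hat a-\kappa x_j$ | $-\hat c-\kappa x_j$ | $-\hat d-\kappa x_j$ |
| $\dot v_i$ | $-1$ | $\theta_i$ | $\theta_i$ | $-1$ |

We assume that

$$k\max(a,b)<\min(c,d),\qquad \lambda\equiv\frac{\hat a\hat d}{\hat b\hat c}>1. \tag{8}$$

By the first inequality, $\dot u_i$ has the sign of $-v_i$ whatever the other community does. Define

$$\eta=\frac{\hat a}{\hat c},\qquad \chi=\frac{\kappa}{\hat b}<1,\qquad \gamma=\frac{\hat c}{(1-\chi)(\hat c+\kappa)}>0,\qquad \beta=\frac{\eta+\lambda}{\lambda-1}>1.$$

We take the recovery rates to be

$$\theta_i=\frac{1+\eta}{\epsilon\rho_i},\qquad i=1,2, \tag{9}$$

where $\rho_1,\rho_2>0$ and $\theta_{12}$ are fixed and $\epsilon$ is small. Outbreaks of cooperation then occupy a fraction of order $\epsilon$ of each cycle.

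### 4.2 Return map

Start at time $0$ on the section $u_1=0$, with all other coordinates negative. We introduce linear coordinates $V_1,V_2,G$ by

$$v_1=-V_1,\qquad v_2=-V_2+\epsilon\rho_1V_1+G,\qquad u_2=-\hat b\,[G+(1-\chi)\epsilon\rho_1V_1]. \tag{10}$$

We compute the next return assuming that the coordinates cross zero in the order

$$u_1\uparrow,\quad v_1\uparrow,\quad \{u_1\downarrow,\ u_2\uparrow\},\quad v_2\uparrow,\quad u_2\downarrow,\quad \{v_1\downarrow,\ v_2\downarrow\},\quad u_1\uparrow. \tag{11}$$

Crossings within braces may occur in either order. Lemma 1 below justifies this assumption. Let $\alpha$ be the start of the outbreak in community 2, let $\omega_i$ be the end of the outbreak in community $i$, and put $W_i=v_i(\omega_i)$.

If $G\ge0$, the outbreaks are separated by a gap of length $G$, and

$$\omega_1=\epsilon\rho_1V_1,\qquad \alpha=\omega_1+G,\qquad \omega_2=\alpha+\epsilon\rho_2V_2,\qquad W_i=\eta V_i. \tag{12}$$

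If $G<0$, the second outbreak starts at $\alpha=\epsilon\rho_1V_1-|G|/(1-\chi)$. At that time, $u_1=\hat c|G|/(1-\chi)$ and $v_2=-\hat V_2$, where $\hat V_2=V_2-\chi|G|/(1-\chi)$. The outbreaks therefore overlap for a time $\gamma|G|$, and

$$\begin{aligned}
\omega_1&=\alpha+\gamma|G|, & W_1&=\eta V_1-\theta_1\kappa\gamma|G|/\hat c,\\
\omega_2&=\alpha+(\hat V_2+W_2)/\theta_2,\qquad & W_2&=\eta\hat V_2-\theta_2\kappa\gamma|G|/\hat c.
\end{aligned} \tag{13}$$

We use primes for values at the return. In both cases, $v_i$ next vanishes at time $\omega_i+W_i$, and the return occurs at $t'=\omega_1+W_1+V_1'$. At that time, $v_2=\omega_2+W_2-t'$ and $u_2=-\hat dW_2-\hat bv_2$. Integrating $\dot u_1$ from $\omega_1$ to $t'$ and using Eq. (10), we obtain

$$\begin{aligned}
V_1'&=(\lambda/\eta)W_1+\chi\,[\omega_2-\max(\alpha,\omega_1)],\\
V_2'&=(\lambda/\eta)W_2+\chi\epsilon\rho_1V_1',\\
G'&=\omega_2-\omega_1+W_2-W_1+V_2'-(1+\epsilon\rho_1)V_1'.
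\end{aligned} \tag{14}$$

Let $\mathcal M$ be the linear map given by Eqs. (12) and (14). It acts on $(V_1,V_2)$ as $\lambda$ times the identity plus $O(\epsilon)$. The increment $G'-G$ is a linear form in $(V_1,V_2)$ that tends to $(\eta+\lambda)(V_2-V_1)$ as $\epsilon\to0$. Because $\lambda\ne1$, there is a unique form $\Phi=\beta_2V_2-\beta_1V_1$ such that $\mathcal M$ preserves $G-\Phi$. Its coefficients satisfy $\beta_i=\beta+O(\epsilon)$.

We use the coordinates

$$\ell=\log V_1,\qquad \phi=\Phi/V_1,\qquad g=G/V_1,\qquad w=-v_{12}/V_1.$$

Put $y=V_2/V_1=(\phi+\beta_1)/\beta_2$. Then $\mathcal M$ multiplies $V_1$ by $\Lambda(\phi)=\lambda+\chi\epsilon\rho_2y$ and acts by

$$\phi'=\phi-\epsilon F_\epsilon(\phi),\qquad g'=\phi'+\frac{g-\phi}{\Lambda(\phi)}, \tag{15}$$

where $F_\epsilon=\beta_2\chi(\rho_2y^2/\Lambda-\rho_1)$. On bounded intervals, $F_\epsilon=F+O(\epsilon)$ in the $C^2$ norm, with

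$$F(\phi)=\beta\chi\left[\frac{\rho_2}{\lambda}\left(1+\frac\phi\beta\right)^2-\rho_1\right]. \tag{16}$$

To describe an overlap, put

$$K_i=\frac{\kappa\gamma(1+\eta)}{\hat a\rho_i},\qquad K=\beta(K_1-K_2),\qquad \tilde V_i=V_i-K_i|G|/\epsilon.$$

Equation (13) gives $W_i=\eta\tilde V_i$ and $\omega_2-\omega_1=\epsilon\rho_2\tilde V_2$, up to constant multiples of $|G|$ whose coefficients are bounded as $\epsilon\to0$. For $G<0$, the return is therefore $\mathcal M(\tilde V_1,\tilde V_2,G)$ up to terms of the same kind. Since $\mathcal M^{-1}$ is bounded, this branch equals $\mathcal M\circ\mathcal J$, where $\mathcal J$ acts by

$$\tilde\phi=\frac{\phi+(K+O(\epsilon))q}{1-(K_1+O(\epsilon))q},\qquad \tilde g=\frac{O(\epsilon)\,q}{1-(K_1+O(\epsilon))q},\qquad q=-\frac g\epsilon. \tag{17}$$

Each $O(\epsilon)$ in Eq. (17) is a constant, and $\mathcal J$ multiplies $V_1$ by the common denominator.

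Finally, $\dot v_{12}=-1$ outside the outbreaks, which last $O(\epsilon V_1)$. Wherever $V_1'\geq V_1$ and $\phi,g,q$ are bounded on the relevant branch, this gives

$$w'=w\,V_1/V_1'+\Omega(\phi,g),\qquad \Omega=1+\eta/\lambda+O(\epsilon). \tag{18}$$

We denote the resulting return map by $\bar{\mathcal P}$. It is continuous, and it is smooth on each side of $g=0$.

### 4.3 Trapping region and expansion

Put $\Delta=F(0)$, $s=(1-1/\lambda)/2$, and $\phi_*=\min(\eta,1/\eta)/4$. We require that

$$K>0,\qquad F>0\ \text{ on }[0,\phi_*], \tag{19}$$

$$6\Delta<\min\left\{\frac{\min(s,\phi_*)}{\max(|K_1|,|K_2|)},\ \frac{\phi_*}{2K},\ \frac{(1-\chi)\eta\rho_1}{1+\eta},\ \frac{\rho_2}{\gamma(1+\eta)}\right\}. \tag{20}$$

Equation (19) says that overlapping outbreaks are pushed apart and separated outbreaks drift together. Equation (20) says that the drift is slow. We show in Appendix A that Eqs. (8), (19), and (20) can be satisfied for every game in Theorem 1, after applying Eq. (5) if necessary.

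Let $\mathcal T$ be the triangle

$$s\phi-2\epsilon\Delta\le g\le\phi+2\epsilon\Delta,\qquad \phi\le\phi_*. \tag{21}$$

Let $\Sigma$ be the part of the section where $(\phi,g)\in\mathcal T$ and $1/2\le w\le w_*$. For a tangent vector $\xi=(d\ell,d\phi,dg,dw)$, put $\|\xi\|=e^{-\nu\phi}|d\phi|$, and define a cone by

$$s\le dg/d\phi\le2,\qquad |d\ell|+|dw|\le Q\|\xi\|. \tag{22}$$

The following lemma, proved in Appendix B, fixes the constants $w_*$, $\nu$, and $Q$.

**Lemma 1.** *Assume Eqs. (8), (19), and (20). For all sufficiently small $\epsilon$, locally uniformly in the other parameters, there are $w_*,\nu,Q,C$ such that the following hold on $\Sigma$.*

*(a) $\bar{\mathcal P}$ maps $\Sigma$ into its interior, and $V_1'/V_1>\Lambda_0\equiv(\lambda+3)/4$.*

*(b) The crossings occur in the order (11). Crossings not in the same braces are at least $V_1/C$ apart in time, and those in the first braces are at least $|G|/C$ apart. Throughout the cycle, $\max(|u_i|,|v_i|)\ge V_1/C$ for $i=1,2$, and $v_{12}\le-V_1/C$.*

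*(c) Each branch of $\bar{\mathcal P}$ maps the cone (22) strictly into itself. It multiplies $\|\xi\|$ for vectors in the cone by at least $1+2\epsilon$ if $g\ge0$, and by at least $2\epsilon^{-1/2}$ if $g\le0$.*

## 5 Five-dimensional system

### 5.1 Comparison with the limit system

Fix $\epsilon<1/2$ as in Lemma 1, with $1+\sqrt\epsilon<\Lambda_0$, and fix the speeds. From now on, $C$ denotes constants that may depend on these parameters. Let $\mathcal P$ be the map that takes a point of $\Sigma$ to the next upward crossing of $u_1=0$ under Eq. (6). We prove the following lemma in Appendix C.

**Lemma 2.** *For points of $\Sigma$ with large $V_1$, the map $\mathcal P$ is defined and smooth. During the cycle, the solution of Eq. (6) stays within distance $C$ of the limit solution in the coordinates $(u_i,v_e)$, and the return times differ by at most $C$. In the coordinates $(\ell,\phi,g,w)$,*

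$$|\mathcal P-\bar{\mathcal P}|\le C/V_1.$$

*If also $|G|\ge L$ with $L$ large, then*

$$|D\mathcal P-D\bar{\mathcal P}|\le C\left(e^{-L/C}+1/V_1\right).$$

The derivative estimate fails near $G=0$, where the smooth system rounds off the fold of $\bar{\mathcal P}$. However, the width of this zone in the coordinate $g$ shrinks geometrically along a trajectory. We show that most trajectories never enter it.

### 5.2 Proof of Theorem 1

The inequalities in Lemma 1 do not depend on $\ell$, and the other coordinates range over a compact set. By Lemma 2, we can fix $L$ so that the following hold for all large $V_*$.

- The set $\Sigma\cap\{V_1\ge V_*\}$ is forward invariant under $\mathcal P$, and $V_1'\ge\Lambda_0V_1$ on it.
- At its points with $|G|\ge L$, the map $D\mathcal P$ preserves the cone. It multiplies $\|\xi\|$ there by at least $\mu_0=1+\epsilon$ if $G>0$, and by at least $\mu_1=\epsilon^{-1/2}$ if $G<0$.

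Let $\Sigma_*=\Sigma\cap\{V_*\le V_1\le2V_*\}$. Write $g_m$ and $G_m$ for the values after $m$ returns, and put

$$\zeta_m=\frac{L(m+1)}{V_*\Lambda_0^m}.$$

Call a point of $\Sigma_*$ *good* if $|g_m|>\zeta_m$ for every $m\ge0$. This implies $|G_m|>L(m+1)$. For a good point, set $\sigma_m=1$ if $g_m<0$ and $\sigma_m=0$ otherwise.

Foliate $\Sigma_*$ by segments in the direction $(0,1,1,0)$, which lies in the cone. Fix a segment and parametrize it by its coordinate $\phi$. For a word $\mathbf i=i_0\cdots i_{m-1}$, let $J_{\mathbf i}$ be the set of its points satisfying $(-1)^{i_j}g_j>\zeta_j$ for all $j<m$.

We claim that $J_{\mathbf i}$ is an interval, possibly empty, that its image under $\mathcal P^m$ is tangent to the cone, and that

$$\left|\frac{dg_m}{d\phi}\right|\ge\frac1C\prod_{j<m}\mu_{i_j}\qquad\text{on }J_{\mathbf i}. \tag{23}$$

The tangency and Eq. (23) follow from the second property above. Equation (23) makes $g_m$ monotone on the interval $J_{\mathbf i}$. Therefore, $J_{\mathbf i0}$ and $J_{\mathbf i1}$ are intervals, and the claim follows by induction.

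By Eq. (23), the part of $J_{\mathbf i}$ where $|g_m|\le\zeta_m$ has length at most $C\zeta_m\prod_{j<m}\mu_{i_j}^{-1}$. We sum over all words and use $\mu_0^{-1}+\mu_1^{-1}<1+\sqrt\epsilon$. The points of the segment that are not good have total length at most

$$\frac{CL}{V_*}\sum_{m\ge0}(m+1)\left(\frac{1+\sqrt\epsilon}{\Lambda_0}\right)^m=O(1/V_*).$$

By Fubini's theorem, the good points make up a fraction $1-O(1/V_*)$ of $\Sigma_*$ in the coordinates $(\ell,\phi,g,w)$.

Take $V_*$ large. Let $U$ be the set swept out by the interior of $\Sigma_*$ during $0<t<1$, and let $E$ be the part swept out by good points. The set $U$ is a flow box with compact closure in $(0,1)^5$. Hence Lebesgue measure on $U$ is comparable to the product measure, and $E$ has positive measure.

*Property 1.* After $m$ returns, $V_1\ge V_*\Lambda_0^m$. Lemmas 1(b) and 2 then give the stated durations and extreme values. They also show that every limit point lies in

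$$\{n_{12}=0\}\cap\{(x_i,n_i)\in\partial[0,1]^2,\ i=1,2\}.$$

On this set, by Eq. (8), each pair $(x_i,n_i)$ either rests at a corner or moves monotonically along a side. The set is therefore a heteroclinic network joining sixteen corner equilibria.

*Property 2.* In the limit system, the maximum of $\min(u_1,u_2)$ over a cycle has the sign of $-G$ and modulus at least $|G|/C$. By Lemma 2, the true value differs by at most $C$. For good points, $|G_m|\to\infty$, which gives the property.

*Property 3.* Since $g_m$ is bounded, Eq. (23) shows that $J_{\mathbf i}$ has length at most $Ce^{-hm}$, where $h=\log\min(\mu_0,\mu_1)>0$. We integrate over the segments and sum over the two values of $\sigma_0$.

Appendix A supplies the interval $I$. Equations (8), (19), and (20) are open conditions, and the bound on $\epsilon$ is locally uniform and independent of the speeds. This proves the statements about open sets and persistence. ∎

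### 5.3 Waiting times between simultaneous outbreaks

For small $\epsilon$, the depth of one overlap gives almost no information about the depth of the next. We prove the resulting limit law in Appendix D.

**Theorem 3.** *Assume Eqs. (8), (9), (19), and (20). Draw the initial point uniformly from $\Sigma_*$ in the coordinates $(\ell,\phi,g,w)$. Let $N_1,N_2,\ldots$ be the differences between successive indices $m$ with $G_m<0$. Let first $V_*\to\infty$ and then $\epsilon\to0$. For every $j$, the variables $\epsilon N_1,\ldots,\epsilon N_j$ converge jointly in distribution to independent copies of*

$$\int_0^{Kq/(1-K_1q)}\frac{d\phi}{F(\phi)},$$

*where $q$ is uniformly distributed on $(0,\Delta)$.*

## 6 Discussion

We have shown that dividing a population into two communities can change the tragedy of the commons from a regular sequence of events into a chaotic one. Every game with an oscillating tragedy allows this at arbitrarily weak coupling. The same is true of the widely used symmetric payoffs with $a=c$ and $b=d$, provided that $a\ne b$, although these produce closed orbits in a well-mixed population [1]. At stronger coupling, the stability condition $ad<bc$ of [1, 6] does not exclude a chaotic tragedy.

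Our proof builds on established ideas. Piecewise linear descriptions of replicator dynamics near the boundary appear in [10, 11], and Lemma 2 is related to the asymptotic Poincaré maps of [12]. Trapping triangles and invariant cones are standard for Lozi maps and border-collision bifurcations [13, 14]. Béguin and Dutilleul [15] obtained positive-measure sets of trajectories following heteroclinic chains in a cosmological model. Theorem 2 uses classical Lyapunov methods [16]. The ingredient specific to the present model is the pair of maps (15) and (17). Unequal recovery rates turn an overlap into an expansion of order $1/\epsilon$, which lets us treat the whole class of games without computer assistance.

The corner equilibria have real eigenvalues. For quasi-simple heteroclinic networks with real eigenvalues, Castro and Garrido-da-Silva [17] showed that trajectories cannot follow every infinite path. Our result is consistent with theirs, because positive entropy requires only exponentially many finite paths to be followed.

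The results have several limitations. First, the entropy is measured per cycle, and the cycles lengthen geometrically. As with the oscillating tragedy itself, a finite population would eventually lose one of the actions. Second, we need unequal and extreme recovery rates, so we do not decide whether the particular trajectory in Fig. 8(d) of [6] is chaotic. Third, we do not prove that $E$ has full measure in $U$. Lastly, games with $a\le b$ and $d\le c$ remain open at strong coupling.

In conclusion, for the games in Theorem 1, two strategies and two communities are enough to make the order of collapses and recoveries unpredictable, and this behavior survives small changes of every parameter.

## Appendix A: Choice of the parameters

Every game with $a>b$ or $d>c$ belongs to one of the following two cases, or is mapped to one by Eq. (5). We may use this symmetry because our results hold at all speeds. When we do, outbreaks of cooperation become outbreaks of defection, and large recovery rates become small ones.

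### Case 1: $b>a$ and $d>c$

We have $\hat a\hat d-\hat b\hat c=ad-bc+kb(b-a+d-c)$. Therefore, Eq. (8) holds if and only if

$$\max\left\{0,\frac{bc-ad}{b(b-a+d-c)}\right\}<k<\frac cb.$$

This interval is nonempty because $c(b-a+d-c)-(bc-ad)=(a+c)(d-c)>0$. It defines $I$, and it starts at $0$ if $ad\ge bc$. Applying Eq. (5) gives Eq. (7).

Fix such a $k$, so that $\kappa>0$. Take $\rho_1=1$ and $\rho_2>\lambda$. Then $K>0$, the function $F$ is increasing on $[0,\phi_*]$, and $\Delta=\beta\chi(\rho_2/\lambda-1)>0$. As $\rho_2\downarrow\lambda$, we have $\Delta\to0$, whereas the right-hand side of Eq. (20) has a positive limit. Thus Eqs. (19) and (20) hold for $\rho_2$ slightly above $\lambda$.

### Case 2: $a>b$ and $d\ge c$

Here $ad>bc$, so Eq. (8) holds for small $k$, and $\kappa<0$. Take $\rho_1=2$ and $\rho_2=1$. Then $K>0$. On $[0,\phi_*]$, we have $(1+\phi/\beta)^2\le25/16<2$, so $F>0$.

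As $k\to0$, we have $\Delta\to0$, whereas the right-hand side of Eq. (20) stays bounded away from zero. All conditions therefore hold for $\delta$ in an interval $I$ with left endpoint $0$.

## Appendix B: Proof of Lemma 1

In this appendix, the constants implied by $O(\cdot)$ are independent of $\epsilon$ and locally uniform in the other parameters. We first prove (a) for the map defined by the formulas of Section 4.2. We then verify that these formulas describe the limit system.

### B.1 Invariance

Suppose that $(\phi,g)\in\mathcal T$ and $g<0$. Equation (21) gives $\phi=O(\epsilon)$ and $(1-s)g\ge-2\epsilon\Delta(1+s)$. Since $s<1/2$, we obtain $q<6\Delta$. By Eq. (20), the denominator in Eq. (17) lies in $(3/4,5/4)$ and exceeds $1-s$. Hence

$$Kq/2\le\tilde\phi-\phi\le3Kq/2,\qquad \tilde g=O(\epsilon)q.$$

If $g\ge0$, put $(\tilde\phi,\tilde g)=(\phi,g)$ and $q=0$. In both cases, $\phi\ge-\epsilon q-2\epsilon\Delta$. With $p=\tilde\phi+2\epsilon\Delta$, we therefore have

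$$p\ge Kq/4,\qquad \tilde\phi\le\phi_*,\qquad -O(\epsilon)p\le\tilde g\le p.$$

Apply Eq. (15) to $(\tilde\phi,\tilde g)$. Because $F_\epsilon(\tilde\phi)>0$ and $\Lambda>1$, we obtain $\phi'<\phi_*$ and $g'-\phi'<2\epsilon\Delta$.

For the third side of the triangle, we use $1-s-1/\Lambda=s+O(\epsilon)$ and $F_\epsilon(\tilde\phi)\le\Delta+O(\epsilon+p)$. These give

$$\begin{aligned}
g'-s\phi'&=(1-s-1/\Lambda)\tilde\phi+\tilde g/\Lambda-(1-s)\epsilon F_\epsilon(\tilde\phi)\\
&\ge(s-O(\epsilon))p-(1+s)\epsilon\Delta-O(\epsilon^2)>-2\epsilon\Delta.
\end{aligned}$$

Furthermore, $V_1'/V_1\ge\lambda(1-s)-O(\epsilon)=(\lambda+1)/2-O(\epsilon)>\Lambda_0$. Choose $w_*$ with $w_*/\Lambda_0+2+\eta/\lambda<w_*$. Equation (18) then gives $1/2<w'<w_*$, which proves (a).

### B.2 Order of the crossings

On $\Sigma$, Eq. (10) gives $v_2/V_1\le-3/4+O(\epsilon)<0$. It also gives $u_2<0$, because $6\Delta<(1-\chi)\rho_1$.

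The coordinate $v_1$ first vanishes at $V_1/\theta_1$. If $G\ge0$, this precedes $\omega_1$, and $\omega_1$ precedes the upward crossing of $v_2$. If $G<0$, we need $\alpha>V_1/\theta_1$ and $\gamma|G|<\hat V_2/\theta_2$. Since $\hat V_2/V_1=1+O(\epsilon)$, these follow from the last two bounds in Eq. (20).

Put $\tau_i=\omega_i+W_i$. For $g\ge0$, up to $O(\epsilon)$, the values of $\omega_2/V_1$, $\tau_1/V_1$, and $\tau_2/V_1$ are $g$, $\eta$, and $g+\eta(1+\phi/\beta)$. For $g<0$, they are $0$, $\eta(1-K_1q)$, and $\eta(1-K_2q)$. In both cases, up to $O(\epsilon V_1)$,

$$\omega_2\le\eta V_1/4,\qquad \tau_i\ge3\eta V_1/4,\qquad \tau_2-\tau_1\le V_1/2.$$

Since $t'-\tau_1=V_1'>V_1$, both $\tau_i$ lie strictly between $\omega_2$ and $t'$.

On $(\omega_1,t')$, the coordinate $u_1$ first decreases and then increases to zero, so it is negative. On $(\omega_2,t']$, the coordinate $u_2$ first decreases and then increases. Its final value is negative by (a), so it too remains negative. Finally, $v_{12}\le-(1/2-O(\epsilon))V_1$ throughout.

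This confirms the order (11). The crossings in the first braces are $G$ or $\gamma|G|$ apart. The remaining uniform bounds in (b) follow from homogeneity in $V_1$, continuity, and compactness of $\mathcal T\times[1/2,w_*]$.

### B.3 Cones

Under Eq. (15), $d\phi'=(1-\epsilon F_\epsilon')\,d\phi$. A bounded slope $\vartheta=dg/d\phi$ becomes

$$\vartheta'=1+(\vartheta-1)/\lambda+O(\epsilon).$$

If $-O(\epsilon)\le\vartheta\le2$, then $\vartheta'$ lies in $[2s-O(\epsilon),\,2-2s+O(\epsilon)]\subset(s,2)$. The quantity $\|\xi\|$ is multiplied by

$$e^{\nu\epsilon F_\epsilon}(1-\epsilon F_\epsilon')=1+\epsilon(\nu F-F')+O(\epsilon^2).$$

Choose $\nu$, independently of $\epsilon$, so that $\nu F-F'>3$ on $[0,\phi_*]$. The factor then exceeds $1+2\epsilon$.

Under Eq. (17), $\partial\tilde\phi/\partial q\ge K/2$, $\partial\tilde\phi/\partial\phi=O(1)$, and $d\tilde g=O(1)\,dg$. For $s\le\vartheta\le2$, it follows that

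$$|d\tilde\phi|\ge\left(\frac{sK}{2\epsilon}-O(1)\right)|d\phi|,\qquad \frac{d\tilde g}{d\tilde\phi}=O(\epsilon).$$

Applying Eq. (15) next, we obtain a slope in $(s,2)$ and an expansion of order $1/\epsilon$. This exceeds $2\epsilon^{-1/2}$ for small $\epsilon$.

Both $\ell'-\ell$ and $\Omega$ depend only on $(\phi,g)$. Thus, on either branch, there is a constant $C_\epsilon$ independent of $Q$ such that

$$|d\ell'|+|dw'|\le(Q+C_\epsilon)\|\xi\|\le\frac{Q+C_\epsilon}{1+2\epsilon}\|\xi'\|.$$

Any $Q>C_\epsilon/(2\epsilon)$ completes the proof of (c). ∎

## Appendix C: Proof of Lemma 2

Write Eq. (6) as $\dot X=f(X)$, with $X=(u_1,u_2,v_1,v_2,v_{12})$. Let $\bar f$ be the limit vector field and $\bar X$ the limit solution with the same initial point. Then

$$|f(X)-\bar f(X)|\le C\sum_je^{-|X_j|/C},\qquad |\partial_jf(X)|\le Ce^{-|X_j|/C}. \tag{24}$$

By Eq. (8), if $|v_i|$ and $-v_{12}$ are large, then $\dot u_i$ has the sign of $-v_i$ and modulus at least $1/C$. If $|u_i|$ is large, then $\dot v_i$ has the sign of $u_i$ and modulus at least $1/C$. Both statements hold regardless of the state of the other community.

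### C.1 Distance between the solutions

Continue $\bar X$ beyond $t'$ for a small fixed multiple of $V_1$, before any further crossing. By Lemma 1, there is $\iota>0$ such that $\max(|\bar u_i|,|\bar v_i|)\ge4\iota V_1$ and $\bar v_{12}\le-4\iota V_1$ on this whole time interval.

A *passage* of coordinate $j$ is a maximal interval on which $|\bar X_j|\le2\iota V_1$. The coordinate is monotone on each passage, and the number of passages is bounded.

Consider the longest initial time interval on which $|X-\bar X|_\infty\le\iota V_1$. During a passage, $X_j$ and $\bar X_j$ move in the same direction at speed at least $1/C$. Outside its passages, $X_j$ has the sign of $\bar X_j$ and modulus at least $\iota V_1$. Hence $\int e^{-|X_j|/C}dt\le C$, and Eq. (24) gives $\int|f(X)-\bar f(X)|\,dt\le C$.

Within a passage, the signs of $X_j$ and $\bar X_j$ disagree on at most one interval. If that interval begins at time $\tau$, its length is at most $C|X(\tau)-\bar X(\tau)|$. When all signs agree, $\bar f(X)=\bar f(\bar X)$. Therefore,

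$$|X(t)-\bar X(t)|\le C+C\sum_{\tau<t}|X(\tau)-\bar X(\tau)|,$$

where $\tau$ runs over the boundedly many starting times of disagreement.

Induction over these times gives $|X-\bar X|\le C$. For large $V_1$, this is smaller than $\iota V_1$, so the estimate holds on the whole interval. The true solution thus returns transversally at time $t'+O(1)$, within distance $C$ of the limit return. Dividing by $V_1'$ gives the first estimate.

### C.2 Distance between the derivatives

Let $|G|\ge L$. Cut the cycle at the midpoints between consecutive crossings of $\bar X$, but keep the two crossings in the second braces of Eq. (11) in one piece.

The first four coordinates of $\bar X$ have slopes bounded away from zero. Their local extrema and nonzero end values have modulus at least $V_1/C$. Hence each has modulus at least $1/C$ times the time to its nearest zero.

Put $\varepsilon_L=e^{-L/C}$. By Lemma 1(b), Section C.1, and Eq. (24), we have $\int|\partial_jf(X)|\,dt=O(\varepsilon_L)$ on any piece in which coordinate $j$ does not cross zero. In addition, $\int|Df(X)|\,dt\le C$ over the cycle, and $f(X)=\bar f(\bar X)+O(\varepsilon_L)$ at each cut.

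Consider a piece with a single crossing, of coordinate $j$. A constant vector $\xi$ with $\xi_j=0$ solves the variational equation up to an error of integral $O(\varepsilon_L)|\xi|$. By Gronwall's inequality, the linearized flow preserves such vectors up to $O(\varepsilon_L)|\xi|$. It also maps $f(X)$ at the start of the piece exactly to $f(X)$ at the end.

Because the crossing is transversal, these two facts determine the linearized flow up to $O(\varepsilon_L)$. The linearized limit flow obeys the same two rules exactly. On the first piece, we need only vectors with $\xi_{u_1}=0$. On the last piece, projection onto the section removes the component along $f$. Thus the two linearizations agree up to $O(\varepsilon_L)$ on all these pieces.

On the remaining piece, $x_1$, $x_2$, and $n_{12}$ are exponentially small. Up to errors of integral $O(\varepsilon_L)|\xi|$, the variational equation is

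$$\dot\xi_{v_e}=0,\qquad \dot\xi_{u_i}=-(b+d)\frac{dn_i}{dv_i}\,\xi_{v_i}.$$

Here $\dot v_i=-1+O(\varepsilon_L)$, and $n_i$ falls from $1-O(\varepsilon_L)$ to $O(\varepsilon_L)$. The effect is to subtract $(b+d)\xi_{v_i}$ from $\xi_{u_i}$, up to $O(\varepsilon_L)|\xi|$. The limit flow has exactly this effect for either order of the two crossings.

The derivatives of the two return maps therefore differ by $O(\varepsilon_L)$ in linear coordinates. Passing to $(\ell,\phi,g,w)$ adds an error $O(1/V_1)$, because the return points differ by $O(1)$. ∎

## Appendix D: Proof of Theorem 3

As $V_*\to\infty$, any fixed number of iterates of $(\phi,g)$ converge to those under $\bar{\mathcal P}$. By the monotonicity argument of Section 5.2, almost no orbit of $\bar{\mathcal P}$ meets $g=0$. It therefore suffices to prove the statement for $\bar{\mathcal P}$. In this appendix, $C$ is independent of $\epsilon$.

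Consider a curve in $\mathcal T$ with slope in $[s,2]$. Suppose that its coordinate $\phi_0$, as a function of the curve parameter, converges in $C^1$ as $\epsilon\to0$. Suppose also that the limit and its derivative are bounded below by positive constants. Let $N$ be the first index with $g_N<0$.

Until this index, Eq. (15) is an Euler scheme for $\dot\phi=-F(\phi)$. By Eq. (21), $g\le0$ requires $\phi=O(\epsilon)$, and $g\ge0$ requires $\phi\ge-2\epsilon\Delta$. Hence, uniformly along the curve,

$$\epsilon N=\int_0^{\phi_0}\frac{d\phi}{F(\phi)}+o(1). \tag{25}$$

For $j\le N$, the derivative $d\phi_j/d\phi_0=\prod_{i<j}[1-\epsilon F_\epsilon'(\phi_i)]$ lies between $1/C$ and $C$. Also, $g_j-\phi_j=(g_0-\phi_0)/\prod_{i<j}\Lambda(\phi_i)$. This difference and its derivative are exponentially small in $1/\epsilon$ when $j$ is of order $1/\epsilon$.

Each $g_j$ increases along the curve, so the level sets of $N$ are intervals. They have length $O(\epsilon)$, because $\phi_N=O(\epsilon)$. Except for the two end intervals, $g_N$ tends to $0$ at one endpoint, and $g_{N-1}=0$ at the other. Thus the overlap depth $q=-g_N/\epsilon$ maps each interval onto $(0,\Delta+o(1)]$.

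On one such interval, every $\phi_i$ varies by $O(\epsilon)$. The logarithm of $d\phi_N/d\phi_0$ therefore varies by $O(N\epsilon^2)=O(\epsilon)$. Consequently, if the parameter has a density that is constant up to a factor $1+o(1)$, then so does $q$, conditionally on each interval.

We first apply this to the segments of Section 5.2. We discard short segments and points with small $\phi$, at an arbitrarily small cost in probability. The first overlap depth is then asymptotically uniform.

At that overlap, the curve satisfies $\phi=O(\epsilon)$ and $d\phi/dq=O(\epsilon)$. By Eqs. (15) and (17), its next image has

$$\phi=\frac{Kq}{1-K_1q}+O(\epsilon)\qquad\text{in }C^1.$$

After discarding small $q$, we can apply the argument again. Each conditioning interval determines the previous depth to within $O(\epsilon)$, whereas the next depth is asymptotically uniform on $(0,\Delta)$. By induction, any fixed number of successive depths become independent and uniform. Equation (25) converts them into the stated waiting times. ∎

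## Appendix E: Proof of Theorem 2

### Case 1: $ad<bc$

Put $M=k\max(a,b,c,d)$, which bounds the coupling term in Eq. (6). Choose $\delta_0$ so that $\delta<\delta_0$ implies

$$M<\min(a,b,c,d),\qquad (a+M)(d+M)<(b-M)(c-M).$$

Fix a community and drop its index. By the second inequality, there are positive numbers $A_0,A_1,B_0,B_1$ such that

$$B_0<A_0(b-M),\quad A_1(a+M)<B_0\theta,\quad B_1\theta<A_1(c-M),\quad A_0(d+M)<B_1.$$

The function

$$\mathcal L=-A_0\log x-A_1\log(1-x)-r^{-1}[B_0\log n+B_1\log(1-n)]$$

tends to infinity at the boundary of the square. Its derivative is

$$\dot{\mathcal L}=[A_1x-A_0(1-x)]\dot u+[B_1n-B_0(1-n)]\dot v.$$

This is bounded, and it is uniformly negative at the four corners. After scaling $\mathcal L$, we can choose $L$ so that $\dot{\mathcal L}\le-1$ whenever $|u|,|v|\ge L$. Enlarging $L$, we also ensure that, while one coordinate has modulus at least $L$, the other moves monotonically at a speed bounded away from zero.

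Fix a long time $\tau$. If $\mathcal L(t)$ is large enough, one coordinate has modulus at least $L$ throughout $[t,t+\tau]$. The time that the other spends in $[-L,L]$ is then bounded independently of $\tau$. Hence $\mathcal L(t+\tau)<\mathcal L(t)$, provided that $\tau$ was chosen large enough. It follows that $\mathcal L$ is bounded along the trajectory.

### Case 2: $a=b$ and $c=d$

Put $p_e=1/(1+\theta_e)$. Let $n_{12}^*=1$ if $p_1+p_2\ge2p_{12}$, and let $n_{12}^*=0$ otherwise. For $k$ below a bound depending only on the payoffs,

$$n^*=\frac{(1+k)b}{b+d}-kn_{12}^*\in(0,1).$$

Equation (6) gives $\dot u_i=-(b+d)[n_i-n^*+k(n_{12}-n_{12}^*)]$. With $H(p,x)=-p\log x-(1-p)\log(1-x)\ge0$, define

$$\mathcal L=\sum_{i=1}^2\left[\frac{H(p_i,x_i)}{b+d}+\frac{p_i}{r_i}H(n^*,n_i)\right]+\frac{2kp_{12}}{r_{12}}H(n_{12}^*,n_{12}).$$

Differentiating, we obtain

$$\dot{\mathcal L}=k(n_{12}-n_{12}^*)(p_1+p_2-2p_{12})\le0.$$

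Thus every term of $\mathcal L$ remains bounded, which keeps $x_i$ and $n_i$ away from $0$ and $1$. ∎
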